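# Adversarial Inference Can Miss the Optimal Rate at a Frontier

Claude

*Autonomous unpublished manuscript*

In many structural models the parameter moves the support of the data. Auctions, job search, and production frontiers are the usual examples. A parameter of this kind can be estimated with an error of order $1/n$ (Smith 1994; Hirano and Porter 2003; Chernozhukov and Hong 2004).

Kaji, Manresa, and Pouliot (2021), henceforth KMP, ask whether a better classifier makes a better adversarial estimator. They prove that the oracle classifier is efficient when the density is twice differentiable and the simulated sample is much larger than the real one. Kaji, Manresa, and Pouliot (2023) extend this to trained discriminators in regular models. Their working paper also presents robustness to mismatched supports as an advantage over maximum likelihood.

In this paper, we show that efficiency does not extend to models with a moving support, even at the level of rates. We take a linear frontier with exponential errors and $d$ covariates whose density is bounded above and away from zero on a ball. The discriminator is trained over the smallest class that contains the oracle whatever the true parameter is. The exact solution of the adversarial problem then has an error of exact order $(\log\log n)/n$ when $d=1$ and $(\log n)/n$ when $d\ge2$. We find the constants and, for spherically symmetric covariates, the limit distribution, which is uniform on a sphere.

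These are the worst rates that any bounded, nondegenerate covariates can produce in this model. Moreover, a simple restriction that makes the discriminator less accurate in sample restores the rate $1/n$.

Existing distribution theory for adversarial estimators concerns regular problems and gives normal limits (Biau et al. 2020; Metzger 2022; Shen, Chen, and Zhang 2022). Our game resembles the $\rho$-estimator of Baraud, Birgé, and Sart (2017), which compares likelihood ratios through a different criterion. Their risk bounds for Vapnik–Chervonenkis models carry a logarithmic factor, and our general upper bound is of that type. Hartigan (1985) and Fukumizu (2003) show that a maximized likelihood ratio can diverge by fitting noise. The discriminator's payoff diverges here for a similar reason, which we quantify by counting caps, as in the study of random polytopes (Bárány and Larman 1988). Our contribution is to show that this divergence displaces the estimator, and to determine where it goes.

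## I. Methodology

### A. *The Frontier Model*

We observe $n$ independent draws of $(y,z)$ from

$$y=x'\theta_0+\varepsilon,\qquad x=(1,z')',$$

where $\varepsilon$ is standard exponential and independent of $z$. The covariate $z$ has a known law $\nu$ on the closed unit ball of $\mathbb R^d$, $d\ge1$, with nonsingular covariance. The parameter space $\Theta\subset\mathbb R^{d+1}$ is compact and has $\theta_0$ in its interior. The conditional density is

$$p_\theta(y\mid z)=e^{-(y-x'\theta)}\,1\{y\ge x'\theta\}.$$

This is the model in which the linear programming estimator of Aigner and Chu (1968) is maximum likelihood (Schmidt 1976). That estimator has error $O_p(1/n)$. We call $\theta$ *compatible* if $y_i\ge x_i'\theta$ for every $i$.

The generator draws $m$ further independent copies $(\tilde z_j,\tilde\varepsilon_j)$ of $(z,\varepsilon)$ once, and sets $y_j^\theta=\tilde x_j'\theta+\tilde\varepsilon_j$. As in KMP, we assume throughout that $n/m\to0$.

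### B. *The Discriminator*

If the true parameter were $\eta$, the oracle against $\theta$ would be

$$D_{\eta,\theta}=\frac{p_\eta}{p_\eta+p_\theta},$$

which we set to one wherever $p_\theta=0$. A class that contains the oracle for every possible truth must contain all these functions. We use exactly these, so training the discriminator means choosing $\eta$. Let

$$M_n(\theta,\eta)=\frac1n\sum_{i=1}^n\log D_{\eta,\theta}(y_i,z_i)+\frac1m\sum_{j=1}^m\log\big(1-D_{\eta,\theta}(y_j^\theta,\tilde z_j)\big).$$

The adversarial estimator minimizes over $\Theta$ the criterion

$$M_n(\theta)=\sup_{\eta\in\Theta}M_n(\theta,\eta).\tag{1}$$

Both players are correctly specified, and each has $d+1$ parameters.

## II. Theory

Define

$$a_n=\begin{cases}\log\log n,&d=1,\\[4pt] \dfrac{d-1}{2(d+3)}\log n,&d\ge2.\end{cases}$$

PROPOSITION 1: *In the setting of Section I, suppose that $\nu$ has a density bounded above and away from zero on the unit ball.*

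*(i) With probability tending to one, (1) has a minimizer and every minimizer is compatible. There are random unit vectors $\phi_n\in\mathbb R^d$ such that, uniformly over minimizers $\hat\theta$,*

$$\frac n{a_n}(\hat\theta-\theta_0)=\frac1{1-\phi_n'E[z]}\begin{pmatrix}-1\\ \phi_n\end{pmatrix}+o_p(1).$$

*If $\nu$ is spherically symmetric, then $\phi_n$ converges in distribution to the uniform law on the unit sphere.*

*(ii) The minimum of (1) is $-\log4+(\log2+o_p(1))\,a_n/n$. For each $\alpha\in(0,1)$, the criterion is within $o_p(1/n)$ of its minimum uniformly over the compatible $\theta$ with $E|x'(\theta-\theta_0)|\le\alpha a_n/n$.*

All proofs are in the Appendix.

For example, let $z$ be uniform on $[-1,1]$. Then $n(\hat\theta-\theta_0)/\log\log n$ converges in distribution to $(-1,\pm1)'$, each sign having probability one half. The asymptotic efficiency relative to maximum likelihood is zero for both the intercept and the slope, however fast $m/n$ grows.

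Part (ii) describes what happens if an optimization error of $o_p(1/n)$ is allowed. The approximate solutions then include the maximum likelihood estimator, but they also include points with errors of order $a_n/n$.

The mechanism is as follows. The discriminator proposes a rival frontier $\eta$ and labels as simulated every point that is above $x'\theta$ and below $x'\eta$. This pays as long as the region holds no real observation. The rival can be tilted so that it exceeds $x'\theta$ only over a sliver at the edge of the covariate range and falls far below it elsewhere.

The log likelihood would penalize such a tilt at order $n|\eta-\theta|$. In $nM_n$, the linear terms from the two samples cancel on average, and the penalty is of order $n|\eta-\theta|^2$. Tilts as large as $n^{-1/2}$ are therefore almost free. They produce about $e^{a_n}$ nearly disjoint slivers, and the largest empty one has an expected count of about $a_n$.

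The discriminator prefers this chance gap to any real misfit of smaller size. The generator can reduce the resulting payoff only by raising its frontier at the sliver. To remain compatible it must pivot, and it does so until the real misfit is worth as much to the discriminator as the gap.

The next result shows that no other design does worse.

PROPOSITION 2: *Let $\nu$ be any law allowed in Section I, and suppose that $M_n(\hat\theta)\le\inf_\Theta M_n+O_p(1/n)$. Then $\hat\theta-\theta_0=O_p((\log n)/n)$. The bound improves to $O_p((\log\log n)/n)$ if $d=1$, and to $O_p(1/n)$ if $\nu$ has finite support.*

## III. Accuracy and Efficiency

The loss in Proposition 1 is caused by training the discriminator. To see this, we compare (1) with two other criteria:

$$M_n^{o}(\theta)=M_n(\theta,\theta_0),\qquad M_n^{+}(\theta)=\sup\big\{M_n(\theta,\eta):\eta\in\Theta,\ E[x]'(\eta-\theta)\ge0\big\}.$$

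The first uses the infeasible oracle of KMP. The second is feasible, and admits only rivals that are on average at least as high as the generator's frontier. This excludes the steep tilts described above.

PROPOSITION 3: *Let $\nu$ be any law allowed in Section I. Every estimator that minimizes $M_n^o$ or $M_n^+$ up to $O_p(1/n)$ has error $O_p(1/n)$.*

By construction, $M_n^+(\theta)\le M_n(\theta)$ for every $\theta$ and every sample. Under the conditions of Proposition 1, the discriminator with the higher training accuracy thus gives the slower rate. The oracle is also a misleading guide here, since it attains the rate $1/n$ and its trained counterpart does not.

## IV. Conclusion

In a linear frontier model with exponential errors and continuous covariates on a ball, adversarial estimation with a correctly specified discriminator misses the optimal rate. The loss is a factor of $\log\log n$ with one covariate and $\log n$ with more, and no bounded design loses more.

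These factors grow slowly, and we make no claim about their size in small samples. Our proofs use the exponential form of the errors and do not cover neural network discriminators. We also leave open how close a restricted discriminator can come to the risk of the Bayes estimator.

## Appendix

### A. *Notation*

We write "w.h.p." for "with probability tending to one," and $a$ for $a_n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Identify $w=(w_0,b')'$ with the affine function $w(z)=w_0+b\cdot z$, and let $\|w\|=|w_0|+|b|$ be its supremum norm on the ball. We also write

$$w(z)=h-R(1-\phi\cdot z),$$

with *slope* $R=|b|$, *direction* $\phi=b/|b|$ (arbitrary if $b=0$), and *height* $h=\max w$. For $z$ in the ball, $|z-\phi|^2/2\le1-\phi\cdot z\le|z-\phi|$.

Put $t_i=n\varepsilon_i$ and $\tilde t_j=n\tilde\varepsilon_j$, and define

$$N(w)=\#\{i:t_i<w(z_i)\},\qquad \tilde N(w)=\frac nm\#\{j:\tilde t_j<w(\tilde z_j)\},$$

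$$\bar w=\int w\,d\nu,\qquad \mu(w)=\int w_+\,d\nu.$$

Then

$$e^{-\|w\|/n}\mu(w)\le EN(w)=E\tilde N(w)\le\mu(w).\tag{A1}$$

Call $w$ *empty* if $N(w)=0$. The empty functions form a closed convex set containing zero.

Let $u=n(\theta-\theta_0)$ and $v=n(\eta-\theta_0)$. Both range over $U_n=n(\Theta-\theta_0)$, whose diameter is at most $C_0n$ for some constant $C_0$. Note that $\theta$ is compatible exactly when $u$ is empty. Set

$$F(u,v)=n\big(M_n(\theta,\eta)+\log4\big),\qquad V(u)=\sup_{v\in U_n}F(u,v).$$

With $\lambda(s)=\log(2/(1+e^{-s}))=s/2-\log\cosh(s/2)$, define

$$Q(w)=\sum_i\lambda\Big(\frac{w(z_i)}n\Big)+\frac nm\sum_j\lambda\Big(-\frac{w(\tilde z_j)}n\Big),$$

$$\Phi(w)=Q(w)+\frac nm\sum_j1\{\tilde t_j<w(\tilde z_j)\}\Big[\log2-\lambda\Big(-\frac{w(\tilde z_j)}n\Big)\Big].$$

The function $\Phi$ is lower semicontinuous and does not depend on the $t_i$.

Where both densities are positive, $p_\eta/p_\theta=e^{(v-u)(z)/n}$. If $v$ is empty, an observation with $t_i<u(z_i)$ contributes $\log 2$ to $F(u,v)$ and a negative amount to $Q(v-u)$. Hence

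$$F(u,v)\ge\Phi(v-u)+N(u)\log2\quad\text{if }v\text{ is empty},\tag{A2}$$

with equality if $u$ is also empty. If $u$ is empty and $v$ is not, then $F(u,v)=-\infty$. Since $\lambda(0)=0$ and $0<\lambda'<1$,

$$\tilde N(w)\log2\le\Phi(w)-Q(w)\le\tilde N(w)\big(\log2+\|w\|/n\big).\tag{A3}$$

The linear part of $Q(w)$ is half the inner product of $b$ with the difference between the two sample means of $z$. Bounding $\log\cosh$ above and below by quadratics gives, w.h.p. and for all $\|w\|\le C_0n$,

$$-\xi\frac{\|w\|}{\sqrt n}-\frac{\|w\|^2}{4n}\le Q(w)\le\xi\frac{\|w\|}{\sqrt n}-c\frac{\|w\|^2}n,\tag{A4}$$

where $\xi=O_p(1)$. In particular, $Q$ is bounded above by $O_p(1)$ on this range.

### B. *Three Lemmas*

Unless stated otherwise, $\nu$ is any law allowed in Section I.

LEMMA 1: *Let $L_n\to\infty$. The following hold w.h.p.*

*(a) $\min\{N(w),\tilde N(w)\}\ge c\|w\|$ whenever $\bar w\ge0$ and $L_n\le\|w\|\le C_0n$.*

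*(b) $F(u,0)\ge c\|u\|$ for every $u\in U_n$ with $\|u\|\ge L_n$.*

PROOF: Each $w$ with $\|w\|=1$ and $\bar w\ge0$ is positive on a set of positive $\nu$-measure. By compactness, there are finitely many sets $A$ of positive measure such that each such $w$ is at least $c$ on one of them. For $s\le C_0n$, the count $\#\{i:z_i\in A,\ t_i<cs\}$ is binomial with mean of order $s$. Apply Chernoff's bound at $s=2^kL_n$, $k\ge0$, and sum over $k$. The same argument applies to $\tilde N$. This gives (a).

By (A2) and (A3),

$$F(u,0)\ge\big[N(u)+\tilde N(-u)\big]\log2+Q(-u).$$

Part (a) applies to $u$ or to $-u$, so (A4) gives (b) for $\|u\|\le c_1n$ with $c_1$ small.

The summands of $M_n(\theta,\theta_0)$ are bounded and, at each $\theta$, almost surely continuous. By the uniform law of large numbers, $M_n(\theta,\theta_0)+\log4$ converges uniformly on $\Theta$ to twice the Jensen–Shannon divergence. This limit is continuous and is positive for $\theta\ne\theta_0$, which covers $\|u\|>c_1n$. ∎

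LEMMA 2: *Let $r_n\to\infty$ with $r_n\le C_0n$. Then w.h.p. every empty $w$ with $\|w\|\le r_n$ has $\mu(w)\le C\log r_n$. Moreover, uniformly over $\|w\|\le r_n$,*

$$|\tilde N(w)-E\tilde N(w)|\le o_p(1)\,\big(\mu(w)+\log r_n\big).$$

PROOF: Choose $O(r_n^{d+1})$ affine functions $g$ such that every $w$ in the range satisfies $g\le w\le g+1$ for one of them. If $w$ is empty, so is $g$, and $P(g\text{ is empty})\le e^{-c\mu(g)}$ by (A1). A union bound gives the first claim.

For fixed $\kappa\in(0,1)$, Bernstein's inequality gives

$$P\big(|\tilde N(g)-E\tilde N(g)|>\kappa(\mu(g)+\log r_n)\big)\le2r_n^{-c\kappa^2m/n},$$

and the same holds for $g+1$. Since $m/n\to\infty$ and $E\tilde N(g+1)-E\tilde N(g)\le1$, the second claim follows. ∎

Let $R_1=\sqrt n(\log n)^2$. Take $r_n=C_0n$ in Lemma 2. If $v\in U_n$ is empty and $\|u\|\le(\log n)^2$, we get $\tilde N(v-u)\le C(\log n)^2$. By (A3) and (A4), $\Phi(v-u)$ is then negative when $\|v-u\|>R_1$, whereas $\Phi(0)=0$. As $\theta_0$ is interior, w.h.p.

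$$V(u)=\sup\{\Phi(w):u+w\text{ empty},\ \|w\|\le R_1\}\tag{A5}$$

for all empty $u$ with $\|u\|\le(\log n)^2$.

LEMMA 3: *We have $V(0)=O_p(\log n)$, and $V(0)=O_p(1)$ if $\nu$ has finite support. If $d=1$, then $V(0)\le(\log2+o_p(1))\,a$. Under the conditions of Proposition 1, $V(0)=(\log2+o_p(1))\,a$ for every $d$.*

PROOF: Let $T$ be the supremum of $\tilde N(w)$ over empty $w$ with $\|w\|\le R_1$. By (A3)–(A5),

$$0\le V(0)\le(\log2+o(1))\,T+O_p(1).$$

Lemma 2 gives $T=O_p(\log n)$. If $\nu$ has finite support, an empty $w$ is bounded at each support point by the smallest $t_i$ observed there. These minima are $O_p(1)$ and independent of the simulated sample, so $T=O_p(1)$.

For the remaining claims, fix $q>1$. By Lemma 2, empty functions with $\|w\|\le a^2$ contribute $O_p(\log a)$ to $T$. By Lemma 1(a), w.h.p. all other empty functions have $\bar w<0$. We may also assume $h>0$, since otherwise $\tilde N(w)=0$.

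*Upper bound for $d=1$.* Consider $b>0$; the case $b<0$ is symmetric. Then $w=b(z-r)$ with $r>E[z]\ge-1$ and $b\le R_1$. Let $\psi(r)=\int(z-r)_+d\nu$. Define $s_k$ by $\psi(s_k)=2q^{-k}$ for $k=0,\dots,K$, where $K=O(\log n)$ is the first index with $\psi(s_K)\le1/R_1$. Then $s_0\le-1$, and $g_k=(z-s_k)/\psi(s_k)$ satisfies $\mu(g_k)=1$ and $\|g_k\|=O(R_1)$.

By (A1), $qag_k$ is empty with probability at most $(\log n)^{-q+o(1)}$. Also $P(\tilde N(q^2ag_k)>q^3a)\le e^{-cam/n}$. So w.h.p. neither event occurs for any $k$.

Suppose $r\in[s_k,s_{k+1}]$. Since $w\ge b\psi(s_{k+1})g_{k+1}$ and $w$ is empty, $b\psi(s_{k+1})\le qa$. Thus $w\le b\psi(s_k)g_k$ with $b\psi(s_k)\le q^2a$. If instead $r>s_K$, then $w\le b\psi(s_K)g_K$ with $b\psi(s_K)\le1$. In both cases $\tilde N(w)\le q^3a$.

*Upper bound for $d\ge2$, under the conditions of Proposition 1.* From $\bar w<0<h$ we get $h\le2R$ and $\|w\|\le2R$, so $R\ge a^2/2$. For $\delta=h/R\in(0,2]$, the bounds on the density give

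$$\nu(w>0)\asymp\delta^{(d+1)/2},\qquad\mu(w)\asymp h\,\delta^{(d+1)/2}=R\,\delta^{(d+3)/2}.\tag{A6}$$

Let $W$ consist of all $w$ with $a^2/2\le R\le R_1$ and $\mu(w)=q^2a$. On $W$ we have $\delta\asymp(a/R)^{2/(d+3)}$. For small fixed $\kappa$, call $w_1,w_2\in W$ *close* if their slopes and their heights agree within a factor $1+\kappa$, and $|\phi_1-\phi_2|\le\kappa\sqrt{\delta_1}$. Every member of $W$ is close to one of

$$O\big(R_1^{(d-1)/(d+3)}\log n\big)=e^{(1+o(1))a}$$

representatives.

Where $w_1>0$, we have $1-\phi_1\cdot z<\delta_1$ and

$$(\phi_1-\phi_2)\cdot z=(\phi_1-\phi_2)\cdot(z-\phi_1)+\tfrac12|\phi_1-\phi_2|^2=O(\kappa\delta_1).$$

The same holds with the indices exchanged. Hence $|w_1-w_2|\le C\kappa h_2$ wherever either function is positive, and

$$(w_2-C\kappa h_2)_+\le(w_1)_+\le(w_2+C\kappa h_2)_+.$$

By (A6), $\mu(w_2\pm C\kappa h_2)\in[qa,q^3a]$ when $\kappa$ is small. The lower function is therefore empty with probability at most $e^{-(q-o(1))a}$. The upper one has $\tilde N>q^4a$ with probability at most $e^{-cam/n}$.

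A union bound over the representatives shows that w.h.p. no member of $W$ is empty and all have $\tilde N\le q^4a$. An empty function with slope in $[a^2/2,R_1]$ must then lie below the member of $W$ with the same $b$. Thus $T\le q^4a$ w.h.p.

*Lower bound, under the conditions of Proposition 1.* We construct $e^{(1-o(1))a}$ functions $w_k$ with $\mu(w_k)=a/q$, $\|w_k\|\le C\sqrt n$, and $\int\min(w_k,w_l)_+d\nu=o(1)$ uniformly over $k\ne l$.

For $d\ge2$, take slope $\sqrt n$ and a maximal set of directions separated by $C(a/\sqrt n)^{1/(d+3)}$. By (A6), the positive parts have disjoint supports when $C$ is large.

For $d=1$, take multiples of $z-1+a^{-2k}$ for all $k\ge1$ with $a^{4k+1}\le\sqrt n$. The $k$th has slope of order $a^{4k+1}$ and height of order $a^{2k+1}$. Its overlap with a later one is at most $Ca^{2k+1}a^{-2k-2}=C/a$.

Each $w_k$ is empty with probability $(1+o(1))e^{-a/q}$, and each pair is empty with probability $(1+o(1))e^{-2a/q}$. By Chebyshev's inequality, w.h.p. some $w_k$ is empty. The first such function is independent of the simulated sample, so it has $\tilde N=(1+o_p(1))a/q$. By (A3) and (A4), $V(0)\ge(\log2-o_p(1))a/q$.

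Letting $q\downarrow1$ completes the proof. ∎

### C. *Proof of Proposition 1*

*Step 1: Steep rivals.* Set

$$B=a^2,\qquad\gamma=a^{-5},\qquad\sigma=a^{-20d},\qquad R_0=\sigma^{-d-3}.$$

Partition the unit sphere into $O(\gamma^{-(d-1)})$ Borel cells $S_l$ of diameter at most $\gamma$. Let

$$Z_l=\{z:1-\sigma<|z|\le1,\ \operatorname{dist}(z,S_l)\le\gamma\}.$$

If $\phi\in S_l$, every $z$ in the ball with $1-\phi\cdot z<\sigma$ belongs to $Z_l$. The following two events hold w.h.p.

(E1) For every unit vector $\phi$, some observation has $1-\phi\cdot z_i\le\sigma/4$ and $t_i\le\sigma^{-d-1}$.

(E2) No observation has $|z_i|>1-2a^{-3}$ and $t_i\le2B$.

For (E1), take a $\sigma/8$-net of the sphere with $O(\sigma^{-d})$ points. The $\sigma/8$-neighborhood of each has $\nu$-measure at least $c\sigma^d$, so it holds no observation with $t_i\le\sigma^{-d-1}$ with probability at most $e^{-c/\sigma}$. For (E2), the expected number of such observations is $O(1/a)$.

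For $\|u\|\le2B$, call $w$ *admissible for* $(l,u)$ if

$$h\ge0,\qquad R_0\le R\le R_1,\qquad\phi\in S_l,\qquad w(z_i)\le t_i-u(z_i)\ \text{ for all }z_i\in Z_l.$$

Let $G_l(u)$ be the supremum of $\Phi$ over admissible $w$, with $\sup\emptyset=-\infty$, and let $G=\max_lG_l$. On (E2), every function with $h=0$ and the required slope and direction is admissible, so $G_l(u)$ is finite. On (E1), every admissible $w$ satisfies

$$h\le R\sigma/4+\sigma^{-d-1}+2B\le R\sigma/2,\qquad w\le-R\sigma/2\le-2B\ \text{ outside }Z_l.\tag{A7}$$

*Step 2: The shape of the criterion.* We claim that w.h.p., uniformly over $\|u\|\le B$,

$$V(u)\ge G(u)+N(u)\log2,\tag{A8}$$

$$V(u)\ge(\log2-o_p(1))\,\mu(-u)-o_p(a),\tag{A9}$$

and, when $u$ is empty,

$$V(u)\le\max\big\{G(u),\ (\log2+o_p(1))\,\mu(-u)+o_p(a)\big\}.\tag{A10}$$

If $w$ is admissible for $(l,u)$, then by (A7) $u+w$ is empty and has norm $O(R_1)$. It therefore lies in $U_n$, and (A2) gives (A8). For (A9), use $V(u)\ge F(u,0)\ge\Phi(-u)$ together with (A1), (A3), (A4), and Lemma 2.

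For (A10), consider any $w$ in (A5). If $h<0$, then $\Phi(w)=Q(w)\le O_p(1)$. If $h\ge0$ and $R\ge R_0$, then $w$ is admissible for some $(l,u)$, so $\Phi(w)\le G(u)$.

There remains the case $h\ge0$, $R<R_0$. Lemma 1(a) with $L_n=B$, applied to $u+w$, gives $\bar w\le2B$. Hence $h\le2B+2R_0$, and both $w$ and $u+w$ have norm at most $7R_0$. Apply Lemma 2 with $r_n=7R_0$, for which $\log r_n=O(\log a)$. Its first claim gives

$$\mu(w)\le\mu(u+w)+\mu(-u)\le C\log a+\mu(-u).$$

Its second claim, with (A3) and (A4), then gives (A10).

Taking $u=0$ and using Lemma 3, we obtain w.h.p.

$$G(0)=V(0)=(\log2+o_p(1))\,a.\tag{A11}$$

*Step 3: Strict monotonicity.* We show that w.h.p., for all $l$, all $\|u_1\|,\|u_2\|\le2B$, and all $s>0$,

$$u_2\ge u_1+s\text{ on }Z_l\quad\Longrightarrow\quad G_l(u_2)<G_l(u_1).\tag{A12}$$

Let $w$ be admissible for $(l,u_2)$. Then $w+r$ is admissible for $(l,u_1)$ for every constant $r\in[0,s]$. The difference $(\Phi-Q)(w+r)$ is nondecreasing in $r$, and

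$$\frac{d}{dr}Q(w+r)=-\frac1{2n}\sum_i\tanh\frac{w(z_i)+r}{2n}-\frac1{2m}\sum_j\tanh\frac{w(\tilde z_j)+r}{2n}.$$

Because $|E[z]|<1$, (A7) implies that both sample means of $w+r$ are at most $-cR$. Also $\|w+r\|\le3R=o(n)$. The derivative is thus at least $cR/n-O(R^3/n^3)\ge c/n$. So $\Phi(w+s)\ge\Phi(w)+cs/n$, with $c$ independent of $w$. Taking suprema proves (A12).

*Step 4: One location decides the game.* Treating constants as affine functions, we have for $\|u\|\le B$

$$G_l(u)\in I_l:=[G_l(B),G_l(-B)].$$

By (A12), w.h.p. $G_l(-B)<G_l(-2B)$ for all $l$.

Condition on the $z_i$ and the simulated sample, which fixes $\Phi$. For a constant $r$, the variable $G_l(r)$ is a function of $(t_i-r)_{z_i\in Z_l}$, and the function does not depend on $r$. Each $t_i$ is exponential with mean $n$. Shifting all the $t_i$ with $|z_i|>1-\sigma$ by at most $3B$ therefore changes their joint law in total variation by at most

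$$\tau=\frac{3B}n\,\#\{i:|z_i|>1-\sigma\},\qquad\text{where }E\tau\le CB\sigma.$$

If $Z_l$ and $Z_k$ are disjoint, then $G_k(B)$ is conditionally independent of $G_l(\cdot)$. Hence

$$\begin{aligned}&P\big(G_l(B)\le G_k(B)<G_l(-2B)\big)\\&\quad=P\big(G_l(B)\le G_k(B)\big)-P\big(G_l(-2B)\le G_k(B)\big)\le E\tau.\end{aligned}$$

Two closed intervals meet only if one contains the left endpoint of the other. There are $O(a^{10d})$ pairs of cells, and $a^{10d}B\sigma\to0$. So w.h.p. $I_l$ and $I_k$ are disjoint whenever $Z_l$ and $Z_k$ are.

Let $l^*$ maximize $G_l(0)$, and let $\phi_n$ be a point of $S_{l^*}$. If $Z_l$ does not meet $Z_{l^*}$, then $I_l$ lies strictly below $I_{l^*}$. For $\|u\|\le B$, the maximum defining $G(u)$ is thus attained at a cell for which $Z_l$ meets $Z_{l^*}$. Each such $Z_l$ is contained in

$$Z^*=\{z:|z|\le1,\ |z-\phi_n|\le6\gamma\}.$$

By (A12), for $\|u_1\|,\|u_2\|\le B$ and $s>0$,

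$$u_2\ge u_1+s\text{ on }Z^*\quad\Longrightarrow\quad G(u_2)<G(u_1).\tag{A13}$$

The total variation bound also shows that $G$ is nearly constant. Let $\chi$ truncate its argument to $[0,a]$. Then

$$0\le E\big[\chi(G(-B))-\chi(G(B))\big]\le aE\tau\to0.$$

By (A11), w.h.p. $G(0)\in[a/2,3a/4]$, and $G(0)$ lies between $G(B)$ and $G(-B)$. It follows that

$$\sup_{\|u\|\le B}|G(u)-G(0)|=o_p(1).\tag{A14}$$

*Step 5: Existence, compatibility, and part (ii).* By Lemma 1(b) and (A11), w.h.p. $V(u)>V(0)+1$ whenever $\|u\|>Ca$. By (A8), (A11), and (A14), w.h.p. $V(u)>V(0)+1/2$ whenever $\|u\|\le B$ and $u$ is not empty.

The minimization can therefore be restricted to the empty $u$ with $\|u\|\le Ca$. This set is compact, and on it $V$ is a supremum of the lower semicontinuous functions $u\mapsto\Phi(v-u)$. So minimizers exist, and all are compatible.

By (A8), (A11), and (A14), $\min V=G(0)+o_p(1)$. Now fix $\alpha\in(0,1)$. By (A8), (A10), (A11), and (A14), w.h.p.

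$$V(u)=G(u)\quad\text{for all empty }u\text{ with }\|u\|\le B\text{ and }\mu(-u)\le\alpha a.\tag{A15}$$

If $\int|u|\,d\nu\le\alpha a$, then $\mu(-u)\le\alpha a$ and, by equivalence of norms, $\|u\|\le Ca\le B$. Part (ii) follows from (A11), (A14), and (A15).

*Step 6: Location of the minimizers.* Let $u$ be any minimizer. All bounds below are uniform in this choice. From $V(u)\le V(0)$ and (A9), we get $\mu(-u)\le(1+o_p(1))a$.

Suppose that $\mu(-u)<\alpha a$ for a fixed $\alpha<1$. Define

$$u^*(z)=2B-a^5(1-\phi_n\cdot z).$$

By (E2), $u^*$ is empty. On $Z^*$ we have $u^*\ge2B-6\ge u+1$. For small $s>0$, the function $u_s=(1-s)u+su^*$ is empty by convexity. It also satisfies $\|u_s\|\le B$, $\mu(-u_s)\le\alpha a$, and $u_s\ge u+s$ on $Z^*$. By (A13) and (A15),

$$V(u_s)=G(u_s)<G(u)=V(u),$$

a contradiction. Hence $\mu(-u)=(1+o_p(1))a$. Lemma 2 gives $\mu(u)\le C\log a$, so

$$\bar u=\mu(u)-\mu(-u)=-(1+o_p(1))\,a.\tag{A16}$$

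Next, if $u\le-1$ throughout $Z^*$, then (A8), (A11), and (A13) give $V(u)\ge G(u)>G(0)=V(0)$, which is impossible. Therefore $u(\phi_n)\ge-1-6\gamma\|u\|\ge-2$.

Write $u(z)=h-R(1-\phi\cdot z)$, so that $h\ge-2$ and $R\le Ca$. If $h\ge\kappa a$ for a fixed $\kappa>0$, then $u\ge\kappa a/2$ on a set whose $\nu$-measure is bounded away from zero. This contradicts $\mu(u)\le C\log a$. So $h=o_p(a)$, and (A16) becomes

$$R\,(1-\phi\cdot E[z])=(1+o_p(1))\,a.$$

In particular $R$ is of exact order $a$. Since $R(1-\phi\cdot\phi_n)=h-u(\phi_n)\le h+2=o_p(a)$, we have $\phi=\phi_n+o_p(1)$. This proves the expansion in part (i).

Finally, w.h.p. the minimizers are those of the right side of (A5) over the empty $u$ with $\|u\|\le B$. That problem does not involve $\Theta$ and is equivariant under orthogonal transformations of the covariates. If $\nu$ is spherically symmetric, the law of its solution set is invariant under these transformations. All solutions have direction $\phi_n+o_p(1)$, so every subsequential limit law of $\phi_n$ is invariant, and hence uniform. ∎

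### D. *Proofs of Propositions 2 and 3*

Write $\hat u=n(\hat\theta-\theta_0)$, and let $L_n\to\infty$ arbitrarily slowly.

For Proposition 2, we have $F(\hat u,0)\le V(\hat u)\le V(0)+O_p(1)$. By Lemma 1(b),

$$\|\hat u\|\le L_n+CV(0)+O_p(1).$$

As $L_n$ is arbitrary, Lemma 3 gives the three rates. ∎

For Proposition 3, consider first the oracle. Here $F(\hat u,0)\le F(0,0)+O_p(1)=O_p(1)$, and Lemma 1(b) gives $\hat u=O_p(1)$.

For the restricted class, let $V^+(u)$ be the supremum of $F(u,v)$ over $v\in U_n$ with $\bar v\ge\bar u$. By Lemma 1(a), w.h.p. every empty $v\in U_n$ with $\bar v\ge0$ has $\|v\|\le L_n$. Thus $V^+(0)=O_p(L_n)$ by (A1), (A3), and (A4).

Now let $\|u\|\ge L_n$. If $\bar u\le0$, the choice $v=0$ is allowed, and $V^+(u)\ge c\|u\|$ by Lemma 1(b). If $\bar u>0$, the choice $v=u$ gives $V^+(u)\ge N(u)\log2\ge c\|u\|$ by Lemma 1(a). Hence $\hat u=O_p(L_n)$ for every such sequence $L_n$, which means that $\hat u=O_p(1)$. ∎
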